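# DOPL Revisited: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit with preference feedback, the learner sees comparisons between activated arms but never their rewards. Xiong et al. (2025) state that their algorithm DOPL has regret $\tilde O(\sqrt{T\ln T})$ in this model. We show that this theorem is false as stated. On instances with at most four arms and two states, every algorithm has worst-case regret $\Omega(T^{2/3})$, and DOPL itself can have linear regret. We then give a short proof of a corrected theorem. If active arms can always be compared with the reference, and optimism is applied to the policy that is actually executed, the claimed bound holds once its logarithmic factor exceeds the number of states. With the original feedback and a reachable reference state, the same proof gives the matching rate $\tilde O(T^{2/3})$.

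## 1 Introduction

In the restless multi-armed bandit (RMAB) problem (Whittle, 1988), a decision maker (DM) activates $B$ of $N$ arms at each epoch, and every arm then makes a Markov transition. Xiong et al. (2025) introduced Pref-RMAB, in which rewards are hidden and the DM observes duels between active arms. Their algorithm, DOPL, scores each arm and state against a fixed reference, solves an optimistic linear program (LP), and runs an index policy derived from the solution. Their main theorem bounds its regret by $\tilde O(\sqrt{T\ln T})$.

However, two steps of their proof are unjustified. The proof of their Lemma 5 replaces the number of duels *against the reference* by the number of visits to a state, which can be much larger. The proof of their Lemma 4 treats the LP value as the reward of the index policy, although the LP enforces the budget only on average. This raises the following question:

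> *Is the claimed bound true, and if not, what is needed for a short and complete proof of it?*

*First*, the claim is false, so it cannot be proved at its stated strength. The duel that identifies the better of two policies may require an action that neither policy takes. This forces regret $\Omega(T^{2/3})$ on every algorithm (Theorem 2).

*Second*, once both steps are repaired, the bound has a short proof (Theorem 1). It uses one Bellman identity, the product rule for Hellinger distance, and a count of visits. It needs no occupancy measures, extended LP or preference inference. It also yields the factor $\sqrt N$ of the claimed theorem, whereas their Lemmas 5 and 6 state a factor $N$.

*Third*, the same proof shows that $2/3$ is the right exponent for the original feedback when the reference state can be entered at every epoch (Theorem 3).

## 2 Preliminaries and Problem Formulation

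We recall the model and then state the claim under examination.

**Notation.** Let $\mathrm{sp}(f)=\max f-\min f$ and $\sigma(u)=1/(1+e^{-u})$. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $d(p,q)=\|\sqrt p-\sqrt q\|_2$ for Hellinger distance. We set $1/0=\infty$.

### 2.1 Restless Bandits with Scalar Rewards

Arm $n$ has a finite state space $\mathcal S$, a kernel $P_n(\cdot|s,a)$ for $a\in\{0,1\}$, and rewards $r_n(s)\in[0,1]$. In the joint state $x\in\mathcal S^N$, the DM chooses $a\in\{0,1\}^N$ with $\sum_na_n=B$. The next state has law $P(\cdot|x,a)=\bigotimes_nP_n(\cdot|x_n,a_n)$. We write $Ph(x,a)$ for the mean of $h$ under this law.

Xiong et al. use two reward conventions. Their Section 2.1 has *active rewards*, $R(x,a)=\sum_na_nr_n(x_n)$. Their LP, and hence DOPL, has *all-arm rewards*, $R(x,a)=\sum_nr_n(x_n)$. We use active rewards unless we say otherwise.

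### 2.2 Preference Feedback

An *item* is a pair $(n,s)$. In a duel, item $(n,s)$ beats $(n',s')$ with probability $\sigma(r_n(s)-r_{n'}(s'))$, independently of everything else (Bradley & Terry, 1952). In Pref-RMAB, the DM observes all states and may duel each pair of active arms once per epoch.

Let $c_1$ be the maximum of $2/(F(1-F))$ over all duel probabilities $F$. Since rewards lie in $[0,1]$, we have $8\le c_1<11$.

### 2.3 Online Setting and Learning Regret

A *model* $\Lambda$ consists of kernels and rewards. Each model has a deterministic stationary benchmark policy $\pi_\Lambda$. Xiong et al. name two benchmarks: the optimal policy and, in a footnote, the offline index policy. The latter solves the LP that maximizes reward over stationary occupancy measures $\mu_n(s,a)$, subject to $\sum_{n,s}\mu_n(s,1)\le B$. It then activates the $B$ arms with the largest indices $\mu_n(s,1)/\sum_a\mu_n(s,a)$.

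The true model $\Lambda_*$ lies in a known family $\mathfrak M$ with ergodicity coefficient

$$
D=\sup_{\Lambda\in\mathfrak M}\max_{x,x'}\mathrm{TV}\big(P_\Lambda(\cdot|x,\pi_\Lambda(x)),\,P_\Lambda(\cdot|x',\pi_\Lambda(x'))\big)<1 .
$$

Xiong et al. do not specify the range of this supremum. Over all models it equals $1$, which would make their bound vacuous. We therefore follow Akbarzadeh & Mahajan (2022), whom they cite for the definition, and restrict it to a family. For example, $\mathfrak M$ may contain all models whose coefficient is at most a given number.

Let $V_T$ be the expected reward of $\pi_{\Lambda_*}$ over $T$ epochs, and let

$$
\mathrm{Reg}(T)=V_T-\sum_{t=1}^TR(x^t,a^t).
$$

For $\epsilon\in(0,1)$, put

$$
m=2N|\mathcal S|,\qquad L=\ln\frac{4mT}{\epsilon},\qquad \beta=L+|\mathcal S|,\qquad b=\frac B{1-D}.
$$

The main theorem of Xiong et al. asserts that, with probability at least $1-2\epsilon$, DOPL satisfies

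$$
\mathrm{Reg}(T)\le\tilde O\big((2c_1+4b)\sqrt{mTL}\big).\tag{1}
$$

## 3 Optimistic Preference Learning with Reference Access

As in DOPL, fix a reference item $(\star,s_\star)$. The following assumption makes duels against the reference as frequent as activations.

**Assumption 1 (reference access).** At each epoch, the DM may duel every active arm once against the reference item, whether or not that item is active.

**Remark 1.** Suppose that the reference arm stays in $s_\star$ and every $\pi_\Lambda$ activates it. Then Algorithm 1 needs only $B-1$ ordinary duels per epoch, since the duel of the reference with itself is a fair coin.

> **Algorithm 1.** Split the horizon into $K=\lceil T/H\rceil$ episodes of length $H=\lceil\sqrt{T/m}\rceil$, the last possibly shorter. In episode $k$:
>
> 1. Call $\Lambda\in\mathfrak M$ *plausible* if it passes tests (2) and (3) below.
> 2. Choose a plausible $\Lambda_k$ whose gain $J_{\Lambda_k}$, defined in Lemma 3, is within $1/T$ of the supremum over plausible models. If none is plausible, choose any model.
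> 3. Run $\pi_{\Lambda_k}$, dueling each active arm against the reference.

**Measuring rewards from the reference.** Following Xiong et al., let $Q^\Lambda_n(s)=r^\Lambda_n(s)-r^\Lambda_\star(s_\star)$. This is the log-odds that $(n,s)$ beats the reference. Put $R_\Lambda(x,a)=\sum_na_nQ_n^\Lambda(x_n)$. Exactly $B$ arms are active, so $R_{\Lambda_*}$ differs from $R$ by a constant and gives the same regret. Moreover, $|R_\Lambda|\le B$ and $\mathrm{sp}(R_\Lambda)\le B$. We shorten the labels $\Lambda_k$ and $\Lambda_*$ to $k$ and $*$.

### 3.1 Confidence Sets for Transitions

Let $Z_n(s,a)$ count the visits of arm $n$ to $(s,a)$ before the current episode. Let $\hat P_n(\cdot|s,a)$ be the empirical law of the next state. The first test requires

$$
d^2\big(\hat P_n(\cdot|s,a),P^\Lambda_n(\cdot|s,a)\big)\le\frac{2\beta}{Z_n(s,a)}\quad\text{whenever }Z_n(s,a)\ge1.\tag{2}
$$

**Lemma 1.** *With probability at least $1-\epsilon/4$, the true model passes (2) in every episode. In that case, every $\Lambda$ that passes (2) satisfies, for all $x,a$,*

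$$
\mathrm{TV}\big(P_\Lambda(\cdot|x,a),P_*(\cdot|x,a)\big)^2\le8\beta\sum_n\frac1{Z_n(x_n,a_n)} .
$$

### 3.2 Online Preference Learning

Let $\hat F_n(s)$ be the fraction of its $Z_n(s,1)$ duels that item $(n,s)$ has won. The second test requires

$$
\big|\hat F_n(s)-\sigma(Q_n^\Lambda(s))\big|\le\sqrt{\frac L{2Z_n(s,1)}}\quad\text{whenever }Z_n(s,1)\ge1.\tag{3}
$$

**Lemma 2.** *With probability at least $1-\epsilon/4$, the true model passes (3) in every episode. In that case, every $\Lambda$ that passes (3) satisfies $|Q^\Lambda_n(s)-Q^*_n(s)|\le c_1\sqrt{L/Z_n(s,1)}$ for all $n,s$.*

### 3.3 Optimistic Policy

**Lemma 3.** *Each $\Lambda\in\mathfrak M$ has a gain $J_\Lambda\in[-B,B]$ and a function $h_\Lambda$ with $\mathrm{sp}(h_\Lambda)\le b$ such that*

$$
J_\Lambda+h_\Lambda(x)=R_\Lambda(x,a)+P_\Lambda h_\Lambda(x,a)\quad\text{when }a=\pi_\Lambda(x).\tag{4}
$$

*Under $\pi_\Lambda$ in model $\Lambda$, the expected sum of $R_\Lambda$ over $T$ epochs is within $b$ of $TJ_\Lambda$.*

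**Remark 2.** DOPL ranks models by their LP value. Algorithm 1 ranks them by $J_\Lambda$, the average reward of the policy it will run. That policy may still be the index policy.

## 4 Theoretical Guarantee

The corrected theorem holds for any choice of the policies $\pi_\Lambda$, and therefore for both benchmarks.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\epsilon$, Algorithm 1 satisfies*

$$
\mathrm{Reg}(T)\le2c_1\sqrt{BmTL}+\frac{27B}{1-D}\sqrt{mT\,(L+|\mathcal S|)\ln(em)} .
$$

**Remark 3.** If $L\ge|\mathcal S|$, this is at most $16\sqrt{\ln(em)}\,(2c_1+4b)\sqrt{mTL}$. That is the bound (1) in all parameters, with a hidden factor that does not depend on $T$. The condition holds for all large $T$. It also holds in the experiments of Xiong et al., where $|\mathcal S|\le4$ and $L>28$.

**Proof outline.** Appendices B and C contain the complete proof. The first step separates the two estimation errors. In sums over epochs, $k$ denotes the episode containing $t$.

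**Lemma 4.** *With probability at least $1-\epsilon$, the true model is always plausible, and every set $\mathcal T$ of epochs at which $a^t=\pi_k(x^t)$ satisfies*

$$
\mathrm{Reg}(T)\le\underbrace{\sum_{t\in\mathcal T}(R_k-R_*)(x^t,a^t)}_{\mathrm{Term}_1}+\underbrace{\sum_{t\in\mathcal T}(P_k-P_*)h_k(x^t,a^t)}_{\mathrm{Term}_2}+b\Big(3(T-|\mathcal T|)+K+2+\sqrt{TL/2}\Big).
$$

Let $j_n^t$ count the visits of arm $n$ to $(x_n^t,a_n^t)$ up to and including epoch $t$. Call $t$ *early* if $j_n^t<2H$ for some $n$. There are $m$ triples $(n,s,a)$, so at most $2mH$ epochs are early. At every other epoch,

$$
Z_n(x_n^t,a_n^t)\ge j_n^t-H\ge j_n^t/2\quad\text{for all }n.\tag{5}
$$

The next two lemmas hold on the event of Lemma 4 whenever $\mathcal T$ contains no early epoch.

**Bounding $\mathrm{Term}_1$.** Only active arms contribute to the preference error.

**Lemma 5.** $\mathrm{Term}_1\le2c_1\sqrt{BmTL}$.

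**Bounding $\mathrm{Term}_2$.** By Lemma 1, the transition errors of the arms add in squares. This gives the factor $\sqrt N$.

**Lemma 6.** $\mathrm{Term}_2\le12b\sqrt{mT\beta\ln(em)}$.

## 5 Counterexamples and the Rate under the Original Feedback

We now drop Assumption 1 and return to the feedback of Section 2.2.

**Theorem 2.** *Consider either (a) active rewards with the optimal benchmark, or (b) all-arm rewards with the optimal or the index benchmark. There are absolute constants $c>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every algorithm, some instance with $N\le4$ and $|\mathcal S|=B=2$ satisfies*

$$
\Pr\big(\mathrm{Reg}(T)\ge cT^{2/3}\big)\ge\tfrac13\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}(T)\ge cT^{2/3}.
$$

*The instance has ergodicity coefficient at most $7/8$ under every policy. The conclusion holds even if the kernels are known.*

**Remark 4.** These instances have $c_1<11$, $b\le16$ and $m\le16$. Hence (1) fails for every $\epsilon<1/6$, whatever reference, episode length or tie-breaking rule DOPL uses. Replacing the learner's reward by an expectation does not help, because with $\epsilon=1/T$ the bound (1) would still give mean regret $\tilde O(\sqrt T)$.

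The instances of Theorem 2 depend on $T$. The next result uses fixed instances and covers all four combinations of convention and benchmark. It relies on the freedom, granted in Remark 2 of Xiong et al., to choose any item as the reference.

**Proposition 1.** *There are two instances with $N=5$, $|\mathcal S|=B=2$ and $D\le3/4$, and a reference item, for which the expected regrets of DOPL sum to at least $T-O(1)$. This holds for both conventions and both benchmarks.*

Finally, the exponent in Theorem 2 is attained.

**Theorem 3.** *Let $B\ge2$, and suppose that the true model has $P_\star(s_\star|s,a)\ge p>0$ for all $s,a$. For either convention and either benchmark, a variant of Algorithm 1 has*

$$
\mathrm{Reg}(T)\le C\,T^{2/3}\sqrt L
$$

*with probability at least $1-2\epsilon$, where $C$ depends only on $N,|\mathcal S|,D,p$. It uses at most one duel per epoch, always between active arms.*

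The instances of Theorem 2 satisfy this hypothesis with $s_\star=0$ and $p=1/2$.

## 6 Conclusion

The $\sqrt T$ guarantee for DOPL fails because informative comparisons can be costly. When comparisons with the reference are free, a short optimism argument recovers the bound. When only active arms can be compared, the worst-case rate is $T^{2/3}$ up to logarithms, under the hypothesis of Theorem 3.

### Limitations

Theorem 1 is not a guarantee for DOPL as published. It adds Assumption 1, changes the confidence sets and the rule for selecting a model, and fixes the episode length. For $|\mathcal S|>L$, it exceeds (1) by a factor of order $\sqrt{|\mathcal S|/L}$. We do not claim that step 2 of Algorithm 1 is computationally efficient. For active rewards with the index benchmark, we refute only DOPL, using a reference that is never visited. We leave open whether another algorithm attains $\sqrt T$ in that case when $B\ge2$.

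## A Related Work

**Restless bandits.** The model and the reference scores $Q_n$ are due to Xiong et al. (2025). We know of no other proof or correction of their theorem. The closest analysis is that of Akbarzadeh & Mahajan (2022), who prove Bayesian regret $O(bN|\mathcal S|\sqrt{T\ln T})$ for Thompson sampling with known rewards. We take from them the family of models and the use of the ergodicity coefficient in Lemma 3. Wu et al. (2026) learn LP-based policies from a simulator, and their bound for heterogeneous arms keeps a planning gap that more data does not remove.

**Optimism.** Lemma 4 and the sums over visit counts follow Jaksch et al. (2010). Restricting optimism to models of bounded span is due to Bartlett & Tewari (2009). The product rule for Hellinger distance is classical, and Foster et al. (2021) use this distance extensively in regret analysis.

**Costly information.** Theorem 2 adapts the revealing-action argument from partial monitoring (Cesa-Bianchi et al., 2006). Our contribution is to realize it within Pref-RMAB. In contrast, $\sqrt T$ rates hold for utility-based dueling bandits (Gajane & Urvoy, 2015) and for comparisons of whole trajectories (Saha et al., 2023).

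## B Proofs of Lemmas in Section 3

We use two concentration inequalities.

- **Hoeffding–Azuma.** If each of $T$ supermartingale differences lies, given the past, in an interval of length $\ell$, then their sum exceeds $u>0$ with probability at most $\exp(-2u^2/(T\ell^2))$.
- **Agrawal (2020, Theorem I.3).** If $\hat p$ is the empirical law of $z$ independent samples from a law $p$ on $\mathcal S$, then $\mathbb E\,e^{u\,\mathrm{KL}(\hat p\|p)}\le(1-u/z)^{1-|\mathcal S|}$ for $0\le u<z$.

### B.1 Proof of Lemma 1

Cauchy–Schwarz gives $\mathrm{TV}\le d$. Since $\sum\sqrt{pq}=1-d^2/2$, Jensen's inequality gives $\mathrm{KL}\ge-2\ln(1-d^2/2)\ge d^2$. For two product laws whose factors are at distances $d_n$, we have $1-d^2/2=\prod_n(1-d_n^2/2)$, and hence $d^2\le\sum_nd_n^2$.

For each triple $(n,s,a)$, draw the successive next states in advance as an independent sequence. Apply Agrawal's bound with $u=z/2$ to the first $z$ of them. By Markov's inequality,

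$$
\Pr\big(d^2(\hat p,p)>2\beta/z\big)\le2^{|\mathcal S|}e^{-\beta}\le e^{-L}.
$$

A union bound over the $m$ triples and all $z\le T$ gives failure probability at most $mTe^{-L}=\epsilon/4$.

If two models pass (2), the triangle inequality gives $d_n^2\le8\beta/Z_n(x_n,a_n)$ for each arm. The product rule and $\mathrm{TV}\le d$ finish the proof. ∎

### B.2 Proof of Lemma 2

Draw each item's duels in advance as well. For each of the $m/2$ items and each sample size $z\le T$, the true model fails (3) with probability at most $2e^{-L}$. These probabilities sum to $\epsilon/4$.

If two models pass (3), their win probabilities differ by at most $\sqrt{2L/Z_n(s,1)}$. On $[-1,1]$ we have $\sigma'\ge e/(1+e)^2>1/5.1$. The claim follows because $5.1\sqrt2<8\le c_1$. ∎

### B.3 Proof of Lemma 3

Let $M$ be the transition matrix of $\pi_\Lambda$, let $\nu$ be a stationary law of $M$, and let $f(x)=R_\Lambda(x,\pi_\Lambda(x))$. For any laws $p,q$ and any function $v$,

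$$
|\mathbb E_pv-\mathbb E_qv|\le\mathrm{TV}(p,q)\,\mathrm{sp}(v).\tag{6}
$$

Hence $\mathrm{sp}(M^if)\le D^iB$. Put $J_\Lambda=\mathbb E_\nu f$. The function $M^if-J_\Lambda$ has $\nu$-mean zero, so its absolute value is at most $D^iB$. Therefore $h_\Lambda=\sum_{i\ge0}(M^if-J_\Lambda)$ converges, satisfies (4), and has span at most $b$. Summing (4) along a trajectory and taking expectations proves the last claim. ∎

## C Proof of Theorem 1

### C.1 Proof of Lemma 4

Define

$$
\Delta_t=J_k-R_*(x^t,a^t)+h_k(x^t)-P_*h_k(x^t,a^t).
$$

We always have $\Delta_t\le2B+b\le3b$. For $t\in\mathcal T$, equation (4) shows that $\Delta_t$ is the sum of the $t$-th summands of $\mathrm{Term}_1$ and $\mathrm{Term}_2$. Moreover,

$$
J_k-R_*(x^t,a^t)=\Delta_t+\big[P_*h_k(x^t,a^t)-h_k(x^{t+1})\big]+\big[h_k(x^{t+1})-h_k(x^t)\big].
$$

The function $h_k$ is fixed when the episode starts, so the first bracket is a martingale difference with range at most $b$. Its sum is at most $b\sqrt{TL/2}$, except with probability $e^{-L}\le\epsilon/2$. The second bracket telescopes within each episode and sums to at most $bK$.

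By Lemmas 1 and 2, the true model is always plausible, except with probability $\epsilon/2$. In that case $J_*\le J_k+1/T$ for all $k$, and Lemma 3 gives

$$
\mathrm{Reg}(T)\le b+1+\sum_t\big(J_k-R_*(x^t,a^t)\big).
$$

Combining these bounds with $b\ge1$ proves the lemma. ∎

### C.2 Proof of Lemma 5

Let $A_i$ be the total number of activations of item $i$, so that $\sum_iA_i=BT$. By Lemma 2, inequality (5), and Cauchy–Schwarz over the $m/2$ items,

$$
\mathrm{Term}_1\le c_1\sqrt{2L}\sum_i\sum_{j=1}^{A_i}\frac1{\sqrt j}\le2c_1\sqrt{2L}\sum_i\sqrt{A_i}\le2c_1\sqrt{BmTL}.\qquad∎
$$

### C.3 Proof of Lemma 6

By (6), Lemma 1 and (5),

$$
\mathrm{Term}_2\le4b\sqrt\beta\,\sum_{t=1}^T\Big(\sum_n\frac1{j_n^t}\Big)^{1/2}.
$$

Each integer $j$ equals $j_n^t$ for at most $m$ pairs $(n,t)$. Separate the terms with $j_n^t\le T/m$ using $\sqrt{u+v}\le\sqrt u+\sqrt v$, and apply Cauchy–Schwarz over $t$ to the rest. The sum over $t$ is then at most

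$$
m\sum_{j\le T/m}\frac1{\sqrt j}+\Big(Tm\sum_{T/m<j\le T}\frac1j\Big)^{1/2}\le2\sqrt{mT}+\sqrt{mT\ln(em)}\le3\sqrt{mT\ln(em)}.\qquad∎
$$

### C.4 Completing the Proof

If $T<m$, then $\mathrm{Reg}(T)\le BT\le b\sqrt{mT}$. Otherwise $mH\le2\sqrt{mT}$ and $K\le\sqrt{mT}+1$. Let $\mathcal T$ consist of all epochs that are not early. Since $T\ge m\ge2$, the last term in Lemma 4 is at most

$$
b\big(13\sqrt{mT}+3+\sqrt{TL/2}\big)\le15b\sqrt{mT\beta}.
$$

Adding Lemmas 5 and 6 proves the theorem. ∎

## D Proofs of Results in Section 5

In the counterexamples, $\mathcal S=\{0,1\}$ and the initial state is $\mathbf 0$. Let $p_n$ be the probability that arm $n$ is in state $1$ at the next epoch. Write $u_n=a_n(1-x_n)$ and $|x|=\sum_nx_n$. Rewards are not shifted by the reference.

### D.1 Two Pairs of Instances

**Lemma 7.** *Let $0<\eta\le1/100$. In each setting of Theorem 2 there are two instances $\Lambda_\pm$, with $N\le4$ and $B=2$, that share a kernel satisfying $P(\mathbf 0|x,a)\ge1/8$. There are also numbers $J_\pm$, functions $h_\pm$ with $|h_\pm|\le3$, and a set of "revealing" pairs $(x,a)$, such that*

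$$
g_\pm(x,a):=J_\pm-R_\pm(x,a)+h_\pm(x)-Ph_\pm(x,a)
$$

*has the following properties.*

1. *We have $g_\pm\ge0$, and the benchmark earns at least $TJ_\pm-O(1)$, with an absolute constant.*
2. *At a revealing pair, $g_\pm\ge1/64$, and the log-odds of the duel differ by at most $4\eta$ between the instances. At any other pair, the log-odds agree.*
3. *For every $a$, we have $g_+(\mathbf 0,a)+g_-(\mathbf 0,a)\ge2\eta/3$.*

*Proof.* In $\Lambda_\pm$, let $\theta=\pm\eta$. The bound on $P(\mathbf 0|x,a)$ will be clear from the constructions, and it makes every ergodicity coefficient at most $7/8$. Every policy has expected reward $TJ-\mathbb E\sum_tg(x^t,a^t)+O(1)$. So if $g\ge0$ and some policy keeps $g=0$, then $J$ is the optimal gain. The argument of Lemma 3 then gives property 1 for the optimal benchmark.

**Setting (a).** Take four arms with $r_n(1)=1$ and the following parameters.

| Arm $n$ | 1 | 2 | 3 | 4 |
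|---|---|---|---|---|
| $p_n$ | $1/2$ | $0$ | $u_3/2$ | $(1-u_4)/2$ |
| $r_n(0)$ | $1/2$ | $1/2$ | $9/32+\theta$ | $23/32+\theta$ |

Call $(x,a)$ revealing if $u_3\ne u_4$. Otherwise, the duel involves both or neither of the items whose rewards depend on $\theta$, so its law does not depend on $\theta$. The reward is

$$
R=1+\tfrac12\sum_na_nx_n+\tfrac7{32}(u_4-u_3)+\theta(u_3+u_4).
$$

With $\theta^+=\max(\theta,0)$ and $w(x)=\min(2,|x|)$, set

$$
J=\tfrac32+\tfrac12\theta^+,\qquad h(x)=\tfrac12w(x)+2\theta^+\mathbb 1\{x=\mathbf 0\}.
$$

The next value of $|x|$ is binomial with parameters $2+u_3-u_4$ and $1/2$. This gives

$$
g=\tfrac12\Big(w(x)-\sum_na_nx_n\Big)+2\theta^+\mathbb 1\{x=\mathbf 0\}+\gamma,
$$

with the following values.

| $(u_3,u_4)$ | $Ph$ | $\gamma$ |
|---|---|---|
| $(0,0)$ | $1/2+\theta^+/2$ | $0$ |
| $(1,1)$ | $1/2+\theta^+/2$ | $-2\theta$ |
| $(1,0)$ | $11/16+\theta^+/4$ | $1/32-\theta+\theta^+/4$ |
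| $(0,1)$ | $1/4+\theta^+$ | $1/32-\theta-\theta^+/2$ |

Since $\sum_na_nx_n\le w(x)$, the first row gives $g\ge0$ and the last two give $g\ge1/64$. In the second row, $\sum_na_nx_n=0$, so $g=h(x)-2\theta\ge0$.

Now activate $w(x)$ arms that are in state $1$, and fill any remaining slots from arms 1 and 2. This gives $g=0$, except when $x=\mathbf 0$ and $\theta>0$. In that case, activating $\{3,4\}$ gives $g=0$. This proves properties 1 and 2.

At $\mathbf 0$, the action $\{1,2\}$ has $g_+=2\eta$, and $\{3,4\}$ has $g_-=2\eta$. Every other action is revealing. This proves property 3.

**Setting (b).** Take three arms with $r_n(0)=0$ and the following parameters.

| Arm $n$ | 1 | 2 | 3 |
|---|---|---|---|
| $p_n$ | $a_1/2$ | $u_2/2$ | $u_3/2$ |
| $r_n(1)$ | $1$ | $1/2+\theta$ | $1/2-\theta$ |

Call $(x,a)$ revealing if $v:=a_2x_2+a_3x_3\ge1$. The two instances differ by exchanging arms 2 and 3, so consider $\theta=\eta$. Put

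$$
\lambda=\tfrac14-\tfrac\eta2,\qquad\kappa=\tfrac{2\eta}3,\qquad J=\tfrac12+\lambda+\kappa,\qquad h(x)=\sum_nr_n(x_n)-\kappa x_2 .
$$

Then $Ph=a_1/2+(\lambda+\kappa)u_2+\lambda u_3$. Using $u_2+u_3=2-a_1-v$, we get

$$
g=(\tfrac12-\lambda)(1-a_1)+\lambda v+\kappa(1-x_2)(1-a_2)\ge0 .
$$

Property 2 follows. At $\mathbf 0$, omitting arm 1 gives $g_\pm\ge1/4$, omitting arm 2 gives $g_+=\kappa$, and omitting arm 3 gives $g_-=\kappa$. This proves property 3.

For property 1, we compute the index policy. Let $y_1=\sum_s\mu_1(s,1)$, and let $y_n=\mu_n(0,1)$ for $n=2,3$. By stationarity, arm $n$ has mass $y_n/2$ in state $1$. The LP therefore maximizes $\sum_nr_n(1)y_n/2$ subject to

$$
y_1\le1,\qquad y_n\le1-y_n/2\quad(n=2,3),\qquad y_1+y_2+y_3+\mu_2(1,1)+\mu_3(1,1)\le2 .
$$

Its unique solution has $y=(1,2/3,1/3)$ and $\mu_2(1,1)=\mu_3(1,1)=0$. Thus arm 1 and item $(2,0)$ have index $1$, item $(3,0)$ has index $2/5$, and items $(2,1)$ and $(3,1)$ have index $0$.

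Starting from $\mathbf 0$, the index policy activates $\{1,2\}$ when $x_2=0$ and $\{1,3\}$ when $x_2=1$. In the latter case $x_3=0$, because arm 3 was passive at the previous epoch. No tie affects these choices, and $g=0$ throughout. This proves property 1 for both benchmarks. ∎

### D.2 Proof of Theorem 2

Apply Lemma 7 with $\eta=T^{-1/3}/100$. Let $G_\pm=\sum_tg_\pm(x^t,a^t)$ and $\mathcal E=\{G_+<\eta T/30\}$.

Stop the run as soon as more than $T^{2/3}$ revealing pairs have been chosen, before drawing the duel of the last one. A run that is stopped has $G_+\ge T^{2/3}/64$ and lies outside $\mathcal E$. Hence the stopped history determines whether $\mathcal E$ occurs.

Bernoulli laws with log-odds $\ell$ and $\ell'$ have relative entropy at most $(\ell-\ell')^2/8$, because $\ln(1+e^\ell)$ has second derivative at most $1/4$. By property 2 and the chain rule, the two laws of the stopped history have relative entropy at most $2\eta^2T^{2/3}=2\cdot10^{-4}$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $|\Pr_+(\mathcal E)-\Pr_-(\mathcal E)|\le0.01$. Thus either $\Pr_+(\mathcal E^c)\ge1/2$ or $\Pr_-(\mathcal E)\ge0.49$.

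By Hoeffding–Azuma, the state $\mathbf 0$ is visited at least $T/10$ times with probability at least $1-e^{-T/800}$. Property 3 then gives $G_++G_-\ge\eta T/15$, so that $\mathcal E$ implies $G_-\ge\eta T/30$. Hence, for large $T$, one of the two instances satisfies

$$
\Pr\big(G\ge T^{2/3}/3000\big)\ge0.48,
$$

where $G\ge0$ is that instance's own sum.

By property 1 and telescoping, $\mathrm{Reg}(T)\ge G+W-O(1)$, where $W=\sum_t\big(Ph(x^t,a^t)-h(x^{t+1})\big)$. The martingale sum $W$ has mean zero and variance $O(T)$. Chebyshev's inequality gives the first claim, and taking expectations gives the second, both with $c=10^{-4}$. ∎

### D.3 Proof of Proposition 1

Let $p_n=a_n/2$ for $n\le4$, let $p_5=0$, and take $(5,1)$ as the reference. Then $P(\mathbf 0|x,a)\ge1/4$, so $D\le3/4$. All rewards are zero, except that $r_n(1)=1$ for two good arms. These are $\{1,2\}$ in the first instance and $\{3,4\}$ in the second.

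Every policy has $\mathbb E|x^t|\le1$. Under either convention, always activating the good arms attains gain $1$ and is therefore optimal. It is also the only way to attain LP value $1$, so it is the index policy. Each benchmark thus earns $T-O(1)$.

The reference item never occurs, so no entry in the reference column of DOPL's preference matrix receives data. Its inferred confidence width is $1.3$ times a sum that includes the width of such an entry, so the inferred estimate is never selected. Consequently DOPL's scores do not depend on duel outcomes, however they are initialized or clipped. Its trajectory therefore has the same law in both instances.

At epoch $t$, the rewards of the two instances sum to at most $|x^t|$. The two expected regrets thus sum to at least $2T-O(1)-T$. ∎

### D.4 Proof of Theorem 3

Let $z=\lceil T^{2/3}\rceil$. Call two items *linked* once they have been dueled $z$ times. Modify Algorithm 1 in two ways.

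- If two of the $N$ current items are unlinked, activate any $B$ arms that include them, and duel them. Call this epoch *forced*. Otherwise follow $\pi_k$ and request no duel.
- Replace (3) by the following test. For each pair linked before the episode, the model's win probability must be within $\sqrt{L/z}$ of the observed frequency.

There are at most $m^2/8$ pairs, so the true model fails the new test with probability at most $(m^2/4)e^{-2L}\le\epsilon/4$. The proofs of Lemmas 4 and 6 therefore apply unchanged. At most $m^2z$ epochs are forced.

Let $U_t$ be the event that, at epoch $t$, some arm other than $\star$ has a current item not yet linked to the reference. For $t\ge2$, condition on the past and on the new states of those arms. The reference item is then present with probability at least $p$, and on $U_t$ its presence forces the epoch. Thus $p\mathbb 1\{U_t\}-\mathbb 1\{t\text{ is forced}\}$ is a supermartingale difference in $[-1,1]$. With probability at least $1-e^{-L}\ge1-\epsilon$,

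$$
\sum_t\mathbb 1\{U_t\}\le1+\frac{m^2z+\sqrt{2TL}}p .
$$

Form $\mathcal T$ by removing the early epochs, the forced epochs, those at which $U_t$ occurs, and the at most $m^2$ episodes in which a link is completed. Then $T-|\mathcal T|=O(T^{2/3}\sqrt L)$.

At each $t\in\mathcal T$, every current item is joined to the reference by at most two links, all completed before the episode. The error $Q^k-Q^*$ is zero at the reference. Since $\sigma'>1/5.1$ on $[-1,1]$, it changes by at most $10.2\sqrt{L/z}$ across a link. Hence

$$
\mathrm{Term}_1\le21BT\sqrt{L/z}\le21BT^{2/3}\sqrt L .
$$

Lemmas 4 and 6 now give the result for active rewards. For all-arm rewards, use $R_\Lambda(x,a)=\sum_nQ_n^\Lambda(x_n)$ and replace $B$ by $N$ in $b$ and in the reward bounds. The argument is otherwise unchanged, since it controls every current item. ∎
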